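\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\tp}{{\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Closed-Loop Guarantees of Linear Stochastic MPC
with Indirect Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of Hewing, Wabersich and Zeilinger for
stochastic model predictive control (MPC) of linear systems with indirect
feedback. Given initial feasibility and an admissible invariant terminal set,
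the scheme stays feasible and meets its chance constraints in closed loop, even
if the additive disturbances are unbounded and correlated. For zero mean
i.i.d.\ disturbances of finite variance and quadratic costs with a Lyapunov
terminal weight, an expected cost decrease bounds the upper limit of the
average cost. The proof treats each prediction as one infinite trajectory
driven by the actual disturbance. The constraints on this trajectory at the
next time step are among the current ones, so no candidate solution has to be
checked and no distributions have to be matched. A scalar example shows that
the average cost need not converge.
\end{abstract}

\section{Introduction}

A controller acting under random disturbances can rarely promise that
constraints always hold, and is instead asked to meet them with a prescribed
probability. Stochastic model predictive control (MPC) pursues this goal by
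repeatedly solving a finite horizon problem~\cite{Mesbah,KC}. Its analysis must
show that this problem stays solvable and that the prescribed probabilities are
attained in closed loop.

Schemes with such guarantees form two groups~\cite{KGZ}. One tightens the
constraints for the worst case, which requires bounded disturbances. The other
modifies the initialization of the prediction. The indirect feedback scheme of
Hewing, Wabersich and Zeilinger~\cite{HWZ} belongs to the second group: it
constrains a nominal state, and the measurement enters only the objective. The
main result of~\cite{HWZ} is that, with a suitable terminal set, initial
feasibility implies recursive feasibility and closed-loop chance constraint
satisfaction (Theorems~1 and~2 there). It is complemented by a cost decrease
and an average cost bound for quadratic costs and zero mean i.i.d.\
disturbances (Theorem~3 and Corollary~1 there).

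The proofs in~\cite{HWZ} follow the classical pattern of~\cite{MRRS}. The
optimal input sequence is shifted and extended, and the resulting candidate is
checked against each group of constraints. For the cost decrease, its error,
state and input sequences are then matched in distribution with those of the
previous prediction. Shifted candidates remain the method in later variants,
e.g.~\cite[Thm.~1]{Arcari} and~\cite[Thm.~2]{KZ}. The most concise treatment
of this kind that we know is~\cite[Sec.~IV]{Schiessl}, which is set in the
i.i.d.\ case with linear risk constraints. A simpler argument is available for
a \emph{shrinking} horizon. There, K\"ohler and Zeilinger~\cite[Thm.~1]{KZ}
reuse the previous solution unchanged and apply iterated expectations, under
independent noise. For the receding horizon they return to a shifted candidate.

In this paper we show that the receding horizon scheme of~\cite{HWZ} admits the
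simpler argument, and we prove all four statements under their original
hypotheses. We write each prediction in absolute time, continue it forever, and
drive it by the actual disturbance. The terminal constraint then becomes a
condition on all times $t\ge k+N$, so that advancing $k$ only \emph{deletes}
constraints. This is recursive feasibility. Moreover, the costs at times $k$
and $k+1$ become two windows of the same random trajectory and can be
subtracted for each realization. This gives the cost decrease, with
independence used only in the last step.

The ingredients have precedents. That the error does not depend on the
optimizer is the central idea of~\cite{HWZ}, and we keep its short deduction of
the chance constraints, as well as the standard use of the Lyapunov equation
and of a telescoping sum. Continuing a prediction by the terminal controller is
the dual mode idea~\cite{KC}, used for this scheme
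in~\cite[Sec.~IV-B]{KGZ}. Absolute time and the reuse of an unchanged solution
appear in~\cite[Thm.~1]{KZ}, which is the closest earlier argument. Our
contribution is to combine them so that the receding horizon constraints are
nested.

\section{Preliminaries}

\subsection{Notation}

Parentheses denote absolute time, and a subscript $i$ on a state or input
counts prediction steps. We write $\|x\|_P^2=x^\tp Px$ for $P\succeq0$ and
$\set A\ominus\set B=\{a\in\set A\mid a+\set B\subseteq\set A\}$. The symbol
$\E_k$ denotes integration against the conditional law of the disturbances
given $w(0),\ldots,w(k-1)$. The initial state $x(0)$ is fixed, so all
probabilities are conditional on it. Sets and functions in the problem data are
Borel measurable.

\subsection{Considered System}

The plant is
\begin{equation}\label{eq:plant}
 x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
where the process $w$ has an arbitrary known law. Given sets $\set X$, $\set U$
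and levels $p_x$, $p_u$, we require
\begin{equation}\label{eq:chance}
 \Pr(x(k)\in\set X)\ge p_x,\qquad \Pr(u(k)\in\set U)\ge p_u
\end{equation}
at all times $0\le k\le\bar N$, where $\bar N$ may be infinite. Performance is
measured by real-valued stage costs $l_k(x,u)$ and a terminal cost $l_f(x)$.

\section{Probabilistic Reachable Sets}

Fix a gain $K$ and let $A_K=A+BK$. Without reference to any controller, define
\begin{equation}\label{eq:error}
 e(t+1)=A_Ke(t)+w(t),\qquad e(0)=0.
\end{equation}
As in~\cite{HWZ}, we are given probabilistic reachable sets for this process,
that is, deterministic sets with
\begin{equation}\label{eq:prs}
 \Pr(e(t)\in\set R^x_t)\ge p_x,\qquad \Pr(Ke(t)\in\set R^u_t)\ge p_u
\end{equation}
for $0\le t\le\bar N$, and a terminal set $\set Z_f$.

\begin{assumption}[Terminal set]\label{ass:terminal}
There is a set $\set R_f$ with $\set R^x_t\subseteq\set R_f$ and
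$\set R^u_t\subseteq K\set R_f$ for all $t$, such that
\[
 A_K\set Z_f\subseteq\set Z_f\subseteq\set X\ominus\set R_f,\qquad
 K\set Z_f\subseteq\set U\ominus K\set R_f .
\]
\end{assumption}

We collect the tightened and the terminal constraints in
\begin{align*}
 \set Y_t&=(\set X\ominus\set R^x_t)\times(\set U\ominus\set R^u_t),\\
 \set Y_f&=\{(z,Kz)\mid z\in\set Z_f\}.
\end{align*}

\begin{remark}[Finite horizon]
If $\bar N$ is finite, we set $\set R^x_t=\set R_f$, $\set R^u_t=K\set R_f$ and
$l_t=l_{\bar N}$ for $t>\bar N$, and extend $w$ arbitrarily, by independent
copies in the i.i.d.\ case. This leaves the problems at the times
$k\le\bar N-N$ treated in~\cite[Thm.~1]{HWZ} unchanged, and defines the
controller at the remaining times.
\end{remark}

\section{Stochastic MPC using Nested Constraints}

\subsection{Stochastic MPC Formulation}

For a horizon $N\ge1$, the controller of~\cite{HWZ} solves at time $k$
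\begin{equation}\label{eq:mpc}
\begin{aligned}
 \min_{\{v_i\}}\ \ &\E\Big(l_f(x_N)+\sum_{i=0}^{N-1}l_{k+i}(x_i,u_i)\Big)\\
 \text{s.t.}\ \ &z_{i+1}=Az_i+Bv_i,\quad z_0=z(k),\\
 &e_{i+1}=A_Ke_i+w_i,\quad e_0=x(k)-z(k),\\
 &x_i=z_i+e_i,\quad u_i=v_i+Ke_i,\\
 &(z_i,v_i)\in\set Y_{k+i}\ \ (0\le i<N),\quad z_N\in\set Z_f .
\end{aligned}
\end{equation}
The expectation is over $(w_0,\ldots,w_{N-1})$, which has the conditional law
of $(w(k),\ldots,w(k+N-1))$ given the past disturbances. With $z(0)=x(0)$ and a
star marking the solution, the loop is closed by
\begin{equation}\label{eq:law}
 u(k)=v_0^*+K(x(k)-z(k)),\qquad z(k+1)=z_1^* .
\end{equation}
As is implicit in~\cite{HWZ}, we take~\eqref{eq:law} to be well defined: when
\eqref{eq:mpc} is feasible, a minimizer exists and is selected as a measurable
function of the problem data. The optimal value is $J^*(k)$.

\subsection{Predictions in Absolute Time}

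\begin{definition}[Plan]
A \emph{plan at time $k$} is a solution $(\hat z(t),\hat v(t))_{t\ge k}$ of
$\hat z(t+1)=A\hat z(t)+B\hat v(t)$ with $\hat z(k)=z(k)$ and
\begin{equation}\label{eq:plan}
\begin{aligned}
 (\hat z(t),\hat v(t))&\in\set Y_t&&\text{for all }t\ge k,\\
 (\hat z(t),\hat v(t))&\in\set Y_f&&\text{for all }t\ge k+N.
\end{aligned}
\end{equation}
Its states and inputs are $\hat x=\hat z+e$ and $\hat u=\hat v+Ke$, with $e$
from~\eqref{eq:error}. Its cost on the window starting at $j\ge k$ is
\[
 S_j=l_f(\hat x(j+N))+\sum_{t=j}^{j+N-1}l_t(\hat x(t),\hat u(t)).
\]
\end{definition}

\begin{lemma}\label{lem:plan}
Let Assumption~\ref{ass:terminal} hold and let~\eqref{eq:mpc} be feasible at
all times before $k$. Then $x(k)=z(k)+e(k)$, and~\eqref{eq:mpc} is the problem
of minimizing $\E_kS_k$ over the plans at time $k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:plant} and~\eqref{eq:law}, $x-z$ solves~\eqref{eq:error}, which is
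the first claim.

By Assumption~\ref{ass:terminal}, a feasible nominal trajectory continued with
$v=Kz$ stays in $\set Y_f$, and $\set Y_f\subseteq\set Y_t$ for all $t$. It is
therefore a plan, and by~\eqref{eq:plan} every plan arises in this way.

By definition, the objective is obtained by substituting $w(k+i)$ for $w_i$ and
applying $\E_k$. Since $e_0=e(k)$, the substitution turns $e_i$ into $e(k+i)$
and the cost into $S_k$.
\end{proof}

In particular, the plan selected at time $k$ satisfies $\hat x(k)=x(k)$,
$\hat u(k)=u(k)$ and $\hat z(k+1)=z(k+1)$.

\subsection{Recursive Feasibility and Chance Constraints}

\begin{theorem}[Recursive feasibility]\label{thm:feas}
Let Assumption~\ref{ass:terminal} hold and let~\eqref{eq:mpc} be feasible at
time $0$. Then, for every disturbance realization and every $k\ge0$,
problem~\eqref{eq:mpc} is feasible, and the plan selected at time $k$, read on
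$t\ge k+1$, is a plan at time $k+1$.
\end{theorem}

\begin{proof}
The plan selected at time $k$ passes through $z(k+1)$, and the
conditions~\eqref{eq:plan} for $k+1$ are among those for $k$. Induction on $k$
gives the claim.
\end{proof}

\begin{theorem}[Chance constraints]\label{thm:chance}
Under the hypotheses of Theorem~\ref{thm:feas} and with sets
satisfying~\eqref{eq:prs}, the closed loop~\eqref{eq:plant}, \eqref{eq:law}
satisfies~\eqref{eq:chance} for all $0\le k\le\bar N$.
\end{theorem}

\begin{proof}
For every realization, $(x(k),u(k))$ is a point of $\set Y_k$ plus
$(e(k),Ke(k))$. Hence $e(k)\in\set R^x_k$ implies $x(k)\in\set X$, and
$Ke(k)\in\set R^u_k$ implies $u(k)\in\set U$. Now apply~\eqref{eq:prs}.
\end{proof}

This completes the proof of the main result of~\cite{HWZ}.

\begin{remark}
Neither proof uses optimality, convexity or independence. The implications in
the last proof also hold for $(\hat x(t),\hat u(t))$ at each
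$k\le t\le\bar N$. This gives the chance constraints on the predictions,
for which~\cite{HWZ} uses a separate lemma.
\end{remark}

\subsection{Quadratic Costs and Average Performance}

\begin{assumption}[Quadratic i.i.d.\ case]\label{ass:quad}
The $w(k)$ are i.i.d.\ with mean zero and finite covariance $\Sigma^w$. The
costs are $l_k(x,u)=l(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $l_f(x)=\|x\|_P^2$, where
$Q\succeq0$, $R\succ0$, and $P\succeq0$ solves\footnote{The term $K^\tp RK$ is
misprinted as $KRK^\tp$ in~\cite[Assumption~2]{HWZ}.}
\begin{equation}\label{eq:lyap}
 P=Q+K^\tp RK+A_K^\tp PA_K .
\end{equation}
\end{assumption}

\begin{theorem}[Cost decrease]\label{thm:cost}
Let Assumptions~\ref{ass:terminal} and~\ref{ass:quad} hold and
let~\eqref{eq:mpc} be feasible at time $0$. Then, for all $k\ge0$,
\[
 \E_kJ^*(k+1)\le J^*(k)-l(x(k),u(k))+\tr(P\Sigma^w).
\]
\end{theorem}

\begin{proof}
Evaluate $S_k$ and $S_{k+1}$ on the plan selected at time $k$. Then
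$J^*(k)=\E_kS_k$, and $J^*(k+1)\le\E_{k+1}S_{k+1}$ by Theorem~\ref{thm:feas}.
By iterated expectations it suffices to compute $\E_k(S_{k+1}-S_k)$.

Put $m=k+N$ and $\xi=\hat x(m)$. By~\eqref{eq:plan} and~\eqref{eq:error},
$\hat u(m)=K\xi$ and $\hat x(m+1)=A_K\xi+w(m)$. For every realization,
therefore,
\begin{multline}\label{eq:window}
 S_{k+1}-S_k+l_k(x(k),u(k))\\
 =l_m(\xi,K\xi)+l_f(A_K\xi+w(m))-l_f(\xi).
\end{multline}
By~\eqref{eq:lyap}, the right side is $\|w(m)\|_P^2+2w(m)^\tp PA_K\xi$. Given
$w(0),\ldots,w(k-1)$, the plan is constant, so all terms are integrable and
$\xi$ is independent of $w(m)$. The conditional mean is thus $\tr(P\Sigma^w)$.
\end{proof}

Under Assumption~\ref{ass:quad}, the data of~\eqref{eq:mpc} at time $k$ are
$x(k)$ and $z(k)$, so the right side in Theorem~\ref{thm:cost} is a function of
these two variables. Conditioning on them gives the form stated
in~\cite[Thm.~3]{HWZ}.

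\begin{corollary}[Average cost]\label{cor:avg}
Under the hypotheses of Theorem~\ref{thm:cost}, for all $n\ge0$,
\[
 \sum_{k=0}^{n}\E\,l(x(k),u(k))\le J^*(0)+(n+1)\tr(P\Sigma^w),
\]
and consequently
\[
 \limsup_{n\to\infty}\frac1n\sum_{k=0}^{n}\E\,l(x(k),u(k))\le\tr(P\Sigma^w).
\]
\end{corollary}

\begin{proof}
Take expectations in Theorem~\ref{thm:cost} and sum over $k$, using $J^*\ge0$.
All terms are finite by induction from $J^*(0)<\infty$.
\end{proof}

The bound is written with a limit in~\cite[Cor.~1]{HWZ}. It has to be read as
an upper limit, as in the restatement~\cite[Thm.~2]{KGZ}, because the limit can
fail to exist (Section~\ref{sec:example}).

\begin{remark}[Comparison of the proofs]
Truncated and re-indexed at time $k+1$, the old plan is the usual shifted
candidate. The saving is that this candidate is never constructed or checked.
The separate checks in~\cite{HWZ} of the inherited inputs, the appended input,
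the states and the terminal state are replaced by one use of
Assumption~\ref{ass:terminal} in Lemma~\ref{lem:plan}. The equalities in
distribution for the error, state and input sequences, and the convolution
computation behind~\cite[Lemma~1]{HWZ}, are replaced by the substitution in the
same lemma.
\end{remark}

Identity~\eqref{eq:window} and the two relations for $J^*$ preceding it do not
use Assumption~\ref{ass:quad}. As a by-product, they give a bound for
correlated disturbances, which is not contained in~\cite{HWZ}. It compares the
MPC with the feedback $u=Kx$ started at the origin, whose expected stage cost
is $c_t=\E\,l_t(e(t),Ke(t))$.

\begin{corollary}[Correlated disturbances]\label{cor:corr}
Let the hypotheses of Theorem~\ref{thm:feas} hold with $\set Z_f=\{0\}$.
Suppose that $l_t\ge0$, $l_f\ge0$, $J^*(0)<\infty$, and that $c_t$ and
$\E\,l_f(e(t))$ are bounded in $t$. Then
\[
 \limsup_{n\to\infty}\frac1n\sum_{k=0}^{n}
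 \big(\E\,l_k(x(k),u(k))-c_k\big)\le0 .
\]
\end{corollary}

The proof is given in the Appendix.

\section{Example}\label{sec:example}

A scalar system shows that the bound of Corollary~\ref{cor:avg} can be attained
and that the average cost need not converge. Let $A=0$, $B=1$, $K=\frac12$,
$Q=0$, $R=1$, $N=2$ and $x(0)=0$. Let the $w(k)$ be independent and equal to
$\pm\frac14$ with equal probability. Then $P=\frac13$,
$\tr(P\Sigma^w)=\frac1{48}$, $|e(k)|\le\frac12$ and
$\E\,e(k)^2\to\frac1{12}$.

Take $\set X=\set R_f=[-1,1]$, $\set U=\mathbb R$, $\set R^u_t=K\set R_f$ and
$\set Z_f=\{0\}$. Let each $\set R^x_t$ be either $[-\frac12,\frac12]$ or
$[-1,1]$. Then~\eqref{eq:prs} and all hypotheses of Theorem~\ref{thm:cost}
hold. The terminal constraint forces $v_1=0$, and~\eqref{eq:mpc} reduces to
minimizing $(v_0+e(k)/2)^2$ over $v_0\in\set X\ominus\set R^x_{k+1}$. Hence
$u(k)=0$ if $\set R^x_{k+1}$ is the smaller interval, and $u(k)=e(k)/2$ if it
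is the larger one.

Now alternate between the two intervals on consecutive blocks of lengths
$1!,2!,3!,\ldots$. The average expected cost then has lower limit $0$ and upper
limit $\frac1{48}$.

\section{Conclusion}

Written in absolute time and driven by the actual disturbance, the predictions
of indirect feedback stochastic MPC are subject to nested constraints. Under
the hypotheses of~\cite{HWZ}, recursive feasibility is then an inclusion of
constraint lists, chance constraint satisfaction is an inclusion of events, and
the cost decrease is the difference of two windows of one trajectory.

\section*{Appendix}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
Since $\set Z_f=\{0\}$, we have $\xi=e(m)$ and $A_K\xi+w(m)=e(m+1)$
in~\eqref{eq:window}. Write $f_t=\E\,l_f(e(t))$. Rearrange~\eqref{eq:window} so
that all terms are nonnegative, and take expectations. Using
$\E J^*(k)=\E S_k$ and $\E J^*(k+1)\le\E S_{k+1}$, we obtain
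\begin{multline*}
 \E J^*(k+1)+\E\,l_k(x(k),u(k))+f_{k+N}\\
 \le\E J^*(k)+c_{k+N}+f_{k+N+1}.
\end{multline*}
All terms are finite by induction. Summing over $k=0,\ldots,n$ gives
\[
 \sum_{k=0}^{n}\big(\E\,l_k(x(k),u(k))-c_k\big)
 \le J^*(0)+N\sup_tc_t+\sup_tf_t ,
\]
and the right side does not depend on $n$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Mesbah}
A.~Mesbah, ``Stochastic model predictive control: An overview and perspectives
for future research,'' \emph{IEEE Control Systems Magazine}, vol.~36, no.~6,
pp.~30--44, 2016.

\bibitem{KC}
B.~Kouvaritakis and M.~Cannon, \emph{Model Predictive Control: Classical,
Robust and Stochastic}. Springer, 2016.

\bibitem{KGZ}
J.~K\"ohler, F.~Geuss, and M.~N. Zeilinger, ``On stochastic MPC formulations
with closed-loop guarantees: Analysis and a unifying framework,''
arXiv:2304.00069, 2023.

\bibitem{HWZ}
L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible
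stochastic model predictive control using indirect feedback,''
arXiv:1812.06860, 2018. Journal version: \emph{Automatica}, vol.~119, 109095,
2020. Statement numbers refer to the preprint.

\bibitem{MRRS}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained
model predictive control: Stability and optimality,'' \emph{Automatica},
vol.~36, no.~6, pp.~789--814, 2000.

\bibitem{Arcari}
E.~Arcari, A.~Iannelli, A.~Carron, and M.~N. Zeilinger, ``Stochastic MPC with
robustness to bounded parametric uncertainty,'' arXiv:2205.10275, 2022.

\bibitem{KZ}
J.~K\"ohler and M.~N. Zeilinger, ``Predictive control for nonlinear stochastic
systems: Closed-loop guarantees with unbounded noise,'' arXiv:2407.13257, 2024.

\bibitem{Schiessl}
J.~Schie{\ss}l, R.~Ou, M.~H. Baumann, T.~Faulwasser, and L.~Gr\"une,
``Closed-loop analysis of linear stochastic MPC with risk-averse constraints,''
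arXiv:2604.11183, 2026.

\end{thebibliography}
\end{document}
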